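# Crosstalk thresholds for voluntary spectral coordination with application to near-far DSL channels

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we determine how much crosstalk is needed before selfish users, who treat interference as noise, will voluntarily give up iterative water-filling (IWF). A voluntary plan is a coarse correlated equilibrium: a lottery over spectra that every user is willing to be bound by, with no punishment for staying out. We treat the two models in which Laufer, Leshem and Messer exhibited the value of cooperation.

In their symmetric two-user, two-band game, IWF is the only voluntary plan exactly when the crosstalk gain $h$ is below $1/2$, at every SNR. For $N$ symmetric users on $N$ identical bands the transition occurs at $1/h=\ln N+o(1)$. With weaker crosstalk IWF is the only plan. With stronger crosstalk random frequency division is voluntary at high SNR.

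For their near-far model we find the threshold in closed form. We assume finely divisible bands, a cross-gain product below one, reverse crosstalk that does not increase with frequency, and a weak user whose total received power is at least 10 dB above its signal plus noise. The threshold tends to zero as the strong user becomes more dominant. Far above it, a hopping version of dynamic frequency division is asymptotically the best voluntary plan for the weak user.

## I. Introduction

In an unbundled DSL binder, lines that disturb one another may belong to competing operators. If every modem water-fills against the noise it measures [2], the resting points are the Nash equilibria of the Gaussian interference game. Laufer, Leshem and Messer [1] identified two settings in which this is wasteful. In a symmetric two-band channel, the choice between IWF and frequency division multiplexing (FDM) is a game of deadlock, prisoner's dilemma or chicken, according to the crosstalk level. In a near-far channel, a strong user (the "bully") can help a weak one by vacating the lower band, a scheme called dynamic FDM (DFDM). Their remedy is to let users commit to cooperative spectra.

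This leaves open whether a user would choose to commit. Later work obtains cooperation from threats. Etkin, Parekh and Tse [6] use punishment in a repeated game, and Leshem and Zehavi [7] use bargaining with competition as the disagreement point. We ask how far commitment goes without threats. A spectrum management center publishes a lottery over spectra. Each user either binds itself to the outcome or stays out, and the others carry on in both cases. The lotteries that everybody accepts are the coarse correlated equilibria of Moulin and Vial [8].

The known uniqueness theorems for the interference game [2]–[5] concern Nash equilibria, pure or independently mixed, and do not apply to such lotteries. Correlated and coarse correlated equilibria have been studied in power control games with finitely many actions and other payoffs [12], [13]. The closest analytic work is in economics. Gérard-Varet and Moulin [9] studied local improvements of duopoly equilibria by lotteries, and Moulin, Ray and Sen Gupta [10] optimized such lotteries in quadratic games.

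A quadratic approximation of the interference game suggests the threshold $h=1/2$ for any number of symmetric users. For two unequal users it suggests the threshold $1/4$ on the product of the normalized cross gains. We prove that the first value is exact in the $2\times2$ game of [1]. With many users, or with a dominant user, the true thresholds are lower and tend to zero logarithmically. The reason is that a user buried in crosstalk gains much from knowing which tone has been cleared for it. We locate these thresholds by matching explicit lotteries with impossibility proofs that cover all lotteries. To our knowledge no such thresholds were known for this game.

Section II defines voluntary plans. Section III treats the symmetric game and Section IV the near-far problem. Section V presents hopping DFDM and bounds the weak user's rate. Section VI gives a uniqueness condition for frequency selective channels, and Section VII evaluates the thresholds. Two longer proofs are in the appendices.

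## II. The Gaussian interference game with voluntary commitment

There are $N$ users and $K$ tones, with power gains $h_{ij}(k)\ge0$ and noise powers $n_i(k)>0$. User $i$ chooses $\mathbf p_i\ge0$ with $\sum_kp_i(k)=P_i$. Its rate in nats is

$$C^i(\mathbf p)=\sum_k\ln\Big(1+\frac{h_{ii}(k)p_i(k)}{I_i(k)}\Big),\qquad I_i(k)=n_i(k)+\sum_{j\ne i}h_{ij}(k)p_j(k).$$

**Definition II.1.** A random profile $\mathbf p$ is a *voluntary plan* (coarse correlated equilibrium) if

$$E\,C^i(\mathbf p)\ge E\,C^i(\mathbf q,\mathbf p_{-i})\tag{1}$$

for every user $i$ and every fixed admissible spectrum $\mathbf q$.

One may picture a fresh draw in every frame. A transmitter that stays out knows the distribution but sees no part of the draw. Receivers know the current interference level and decode across frames.

Every Nash equilibrium is a voluntary plan. If all modems run algorithms with vanishing external regret, then by continuity every limit point of their empirical play satisfies (1). Hence, when the plan is unique, their average rates converge to the Nash rates.

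Fix a Nash equilibrium $\mathbf p^*$ with water levels $\mu_i$, which we call the IWF point. On each tone put

$$u_i=\frac{p_i-p_i^*}{\mu_i},\qquad w_i=\frac{p_i^*+I_i/h_{ii}}{\mu_i},\qquad g(u,w)=\ln\Big(1+\frac uw\Big)-u,$$

with $w_i=\infty$ if $h_{ii}=0$. At $\mathbf p=\mathbf p^*$ we have $w_i=1$ on the tones that user $i$ uses, and $w_i\ge1$ elsewhere. Since $\sum_ku_i(k)=0$,

$$C^i(\mathbf p)-C^i(\mathbf p_i^*,\mathbf p_{-i})=\sum_kg(u_i(k),w_i(k)).\tag{2}$$

We call (2) the *advantage* of user $i$. Its mean is nonnegative in every voluntary plan.

**Claim II.1.** Suppose that there are weights $\lambda_i>0$ such that, on every tone, $\sum_i\lambda_ig(u_i,w_i)<0$ unless all $u_i$ vanish. Then $\mathbf p^*$ is the only voluntary plan.

*Proof.* The weighted sum of the advantages has nonnegative mean. It is zero at $\mathbf p^*$ and negative elsewhere. ∎

Adding weighted regrets is a standard device, used for example in [11]. The claim also holds if power back-off is allowed, since the right side of (2) is then at least the left side.

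**Claim II.2.** In a voluntary plan with mean $\mathbf p^*$, a user gets strictly more than its IWF rate if its interference is random on some tone that it uses at $\mathbf p^*$.

*Proof.* Take $\mathbf q=\mathbf p_i^*$ in (1). The rate of a used tone is strictly convex in $I_i$, so Jensen's inequality applies. ∎

Let $\psi(x)=x-\ln(1+x)$. We will use the following elementary facts:

$$g(u,w)=\psi(w-1)-\psi(u+w-1)\le\psi(w-1),\qquad g(u,w)\le u\Big(\frac1w-1\Big),\tag{3}$$

$$g(u,w)\le-\psi(u)\ \text{ if }u(w-1)\ge0,\qquad g(u,w)\ge-\psi(u)\ \text{ if }u(w-1)\le0.\tag{4}$$

For $x\ge0$ we have $\frac12\big(\frac{x}{1+x}\big)^2\le\psi(x)\le x^2/2$. Also $\psi(-x)\ge x^2/2$ for $0\le x<1$, and $\psi(-x)\le x^2$ for $0\le x\le1/2$.

## III. The prisoner's dilemma for the symmetric game

Let all direct gains be 1 and all cross gains be $h\in(0,1)$. The noise is $n$ on every tone and $P_i=K$. The IWF point is the flat profile $p_i^*(k)=1$.

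When $N$ divides $K$, *random FDM* assigns the tones uniformly at random, $K/N$ to each user, and each user puts power $N$ on its own tones. By symmetry and concavity, the best fixed spectrum against this lottery is the flat one.

### A. Two users and two bands

**Theorem III.1.** Let $N=K=2$ and $n>0$. If $h<1/2$, the IWF point is the only voluntary plan. If $h\ge1/2$, random FDM is voluntary and strictly better for both users.

*Proof.* Write the spectra as $(1+x,1-x)$ and $(1+y,1-y)$ with $x,y\in[-1,1]$, and let $T=n+1+h$. The two advantages are

$$\ln\frac{T^2-(x+hy)^2}{T^2-h^2y^2},\qquad\ln\frac{T^2-(y+hx)^2}{T^2-h^2x^2}.\tag{5}$$

The product of the denominators minus the product of the numerators is $T^2Q-AB$, where

$$Q=x^2+y^2+4hxy,\qquad A=xy+h(x^2+y^2),\qquad B=A+2h^2xy.$$

Let $h<1/2$ and $(x,y)\ne(0,0)$, so that $Q>0$. The identities $Q/2\pm A=(\tfrac12\pm h)(x\pm y)^2$ give $|A|\le Q/2$. Also $|B|\le1+2h+2h^2<2T^2$. Hence $AB<T^2Q$, and the advantages have a negative sum. A voluntary plan must therefore have $x=y=0$ almost surely.

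Under random FDM, $(x,y)=\pm(1,-1)$. Both expressions in (5) then equal $\ln\frac{T^2-(1-h)^2}{T^2-h^2}$, which is nonnegative for $h\ge1/2$. Claim II.2 gives the strict improvement. ∎

In [1] the prisoner's dilemma occupies an interval $h_{\lim1}<h<h_{\lim2}$. This interval contains $1/2$ and tends to $(0,1/2)$ as the SNR grows. Voluntary commitment thus resolves the whole chicken region, but only a vanishing part of the prisoner's dilemma region.

### B. Any number of users

Define

$$L_N=N\big(N^{1/(N-1)}-1\big)=\ln N+O\big((\ln N)^2/N\big).$$

**Theorem III.2.** Let $N\ge2$.

(a) If $1/h\ge L_N+\frac1{2L_N}$, the IWF point is the only voluntary plan, for every $K$ and every $n>0$.

(b) If $1/h<L_N$ and $N$ divides $K$, random FDM is voluntary for all sufficiently small $n$. As $n\to0$ its rates tend to infinity, while the IWF rates stay bounded.

The proof rests on the following extremal property.

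**Claim III.1.** Let $A>0$ and $B>S>0$. Among the maximizers of $\prod_i\frac{A+p_i}{B-p_i}$ on the simplex $\{p\ge0,\ \sum_ip_i=S\}$, choose one with the largest $\sum_ip_i^2$. This point is the center or a vertex.

*Proof.* Vary two coordinates $x,y$ with fixed sum $\sigma$. Their joint factor is

$$\frac{A^2+A\sigma+xy}{B^2-B\sigma+xy},$$

and its derivative in $xy$ has the sign of $B-A-\sigma$. At the chosen point, therefore, two coordinates with sum below $B-A$ are equal, and any other pair contains a zero.

If no coordinate is zero, all are equal. If some coordinate is zero, pairing with it shows that every positive coordinate is at least $B-A$. Then only one coordinate can be positive. ∎

*Proof of Theorem III.2.* Put $\rho=(N-1)h$. On one tone, with $S=\sum_ip_i$,

$$\sum_ig(u_i,w_i)=F_n(p):=\sum_i\ln\frac{n+hS+(1-h)p_i}{n+1+hS-hp_i}-\frac{S-N}{n+1+\rho}.$$

With $n'=n/(1+\rho)$ and $p_i'=(p_i+n')/(1+n')$ we have $F_n(p)=F_0(p')$. By Claim II.1 it suffices to show that $F_0(p)<0$ whenever $S>0$ and $p\ne(1,\dots,1)$.

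For fixed $S$, Claim III.1 applies with $A=hS/(1-h)$ and $B=S+1/h$. At the center $p_i=\sigma$,

$$F_0=N\Big[\ln\Big(1+\frac{\sigma-1}{1+\rho\sigma}\Big)-\frac{\sigma-1}{1+\rho}\Big]\le-\frac{N\rho(\sigma-1)^2}{(1+\rho\sigma)(1+\rho)}.$$

At a vertex with $S=Ne^y$, the value of $F_0$ is

$$\Gamma(y)=\ln N+y-(N-1)\ln\Big(1+\frac{e^{-y}}{hN}\Big)-D(e^y-1),\qquad D=\frac N{1+\rho}.$$

Its derivative $\Gamma'(y)=1+\frac{N-1}{1+hNe^y}-De^y$ is decreasing, and

$$\Gamma'(0)=\frac{hN}{1+hN}\cdot\frac{\rho}{1+\rho}\in(0,1).$$

For $y\ge0$ we have $\Gamma'(y)\le\Gamma'(0)-Dy$. Consequently, for all $y$,

$$\Gamma(y)-\Gamma(0)\le\frac{\Gamma'(0)^2}{2D}<\frac{\Gamma'(0)}{2D}=\frac{\rho}{1+hN}\cdot\frac h2.$$

By the definition of $L_N$,

$$\Gamma(0)=(N-1)\ln\frac{N+L_N}{N+1/h}\le-\frac{\rho}{1+hN}\Big(\frac1h-L_N\Big).$$

The hypothesis of (a) gives $1/h-L_N\ge h/2$. So $F_0$ is negative at every vertex, and hence everywhere when $S\ne N$. When $S=N$, the maximizer chosen in Claim III.1 must be the center, where $F_0=0$. The center uniquely minimizes $\sum_ip_i^2$, so there is no other maximizer. This proves (a).

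For (b), random FDM gives each user $\frac KN\ln(1+N/n)$. Comparison with the flat spectrum shows that it is voluntary exactly when

$$\frac{n+N}{n+1}\ge\Big(1+\frac1{n+hN}\Big)^{N-1}.$$

If $1/h<L_N$, this holds strictly at $n=0$, and hence for small $n$. The IWF rate is at most $K\ln(1+1/\rho)$. ∎

As $h\to0$, the number of users needed for any voluntary coordination is therefore $(1+o(1))e^{1/h}$. At high SNR essentially the same number sustains full FDM. The Nash equilibrium is unique on both sides of this transition [3], [5].

## IV. The near-far problem

We take the two-band model of [1] and divide the bands into $K_1\ge1$ and $K_2\ge0$ tones. The power gain matrices of the lower and upper bands are

$$\begin{bmatrix}\alpha&\beta\\ \gamma&1\end{bmatrix},\qquad\begin{bmatrix}0&\delta\\ \varepsilon&1\end{bmatrix}.$$

User 1 is the weak user and user 2 is the bully. Their noise powers per tone are $n_1$ and $n_2$. In this section and the next we assume

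$$0<c:=\beta\gamma/\alpha<1,\qquad\varepsilon\le\gamma.$$

At the IWF point, user 1 puts $q_1=P_1/K_1$ on each lower tone. User 2 puts $q_2$ on each lower tone and $q_2+\gamma q_1$ on each upper tone, and we assume $q_2>0$. The water levels are $\mu_1=q_1+(n_1+\beta q_2)/\alpha$ and $\mu_2=q_2+n_2+\gamma q_1$. Whenever $K_1$ is taken large, the gains and $q_1,q_2,n_1,n_2$ are held fixed.

Define

$$\Lambda=1+\frac{\beta q_2}{\alpha q_1+n_1},\qquad\theta=\frac{q_2}{\mu_2},\qquad\phi(r)=\frac1{1-e^{-r}}-\frac1r.$$

Here $\Lambda$ measures the bully's dominance, and $\theta\in(0,1)$ tends to 1 as the bully's SINR grows. The number $\phi(r)$ is the mean of the density proportional to $e^{rx}$ on $[0,1]$. It increases with $r$, so

$$\tfrac12<\phi(\theta)<\tfrac1{e-1}<0.582.$$

Let $U$ be the positive root of $e^U=1+\Lambda U$.

**Theorem IV.1.** Assume $\Lambda\ge10$, and put

$$c^*=\Big(1-\frac1\Lambda\Big)\frac{\phi(\theta)}{U}.\tag{6}$$

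(a) If $c<c^*$, the IWF point is the only voluntary plan, for all $K_1$ and $K_2$.

(b) If $c>c^*$, then for all sufficiently large $K_1$ some voluntary plan is strictly better than IWF for both users.

Since $U\sim\ln\Lambda$, we have

$$c^*\sim\frac1{(e-1)\ln\Lambda}\qquad(\Lambda\to\infty,\ \theta\to1).$$

A more dominant bully can therefore be brought to cooperate at a smaller cross-gain product.

This happens even when the reverse crosstalk at the IWF point is far below the noise, the regime in which [1] regards the weak user as powerless. Fix $c,\beta,q_1,q_2$, and let $n_1=n_2=n\to0$ with $\alpha=n^2$. Then $\gamma q_1/n\to0$ and $c^*\to0$.

The choice $K_2=0$, $\alpha=1$, $\beta=\gamma=h$ is also instructive. For every $h\in(0,1)$, a large enough power imbalance gives $c>c^*$. Small cross gains alone therefore cannot guarantee a unique voluntary plan, although they guarantee a unique Nash equilibrium [2].

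For the proofs put

$$m=1-\frac1\Lambda,\qquad s=\frac{\alpha q_1}{\beta q_2}<\frac1{\Lambda-1},\qquad a=\frac m\theta,\qquad b=\frac{c\theta}m,\qquad\tau=\theta\phi(\theta).$$

Then $a=\beta\mu_2/(\alpha\mu_1)$, $b=\gamma\mu_1/\mu_2$ and $ms=q_1/\mu_1<1/\Lambda$. Moreover $c/c^*=bU/\tau$.

Write $(u,v)=(u_1,u_2)$ and $g_i=g(u_i,w_i)$. On a lower tone,

$$g_1=g(u,1+av),\quad g_2=g(v,1+bu),\qquad u\ge-ms,\quad v\ge-\theta.$$

On an upper tone, with $b'=b\varepsilon/\gamma\le b$,

$$g_1=-u,\quad g_2=g(v,1+b'u),\qquad u\ge0,\quad v\ge-\theta(1+cs).$$

**Claim IV.1.** If $\Lambda\ge10$ and $bU<\tau$, there is $\lambda>0$ such that $\lambda g_1+g_2<0$ on every tone with $(u,v)\ne(0,0)$.

Appendix A proves this claim. Together with Claim II.1 it gives part (a) of the theorem. Part (b) follows from the construction in the next section.

## V. The hopping DFDM plan

DFDM vacates a fixed part of the lower band. Our plan vacates a random part. Choose $f\in(0,1)$ with $fK_1$ an integer, put $\nu=f/(1-f)$, and choose $u_0>0$ with $\nu u_0\le ms$.

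1. Draw $fK_1$ lower tones uniformly at random.
2. On these tones set $(u,v)=(u_0,-\theta)$. The bully is silent and the weak user raises its power.
3. On the other lower tones set $(u,v)=(-\nu u_0,\nu\theta)$.
4. Leave the upper band as at the IWF point.

The plan meets both power constraints and has mean $\mathbf p^*$. If $\nu u_0=ms$, no tone is shared, and we call the plan *hopping DFDM*.

**Claim V.1.** Let $\Lambda\ge10$ and $t=bu_0$. The plan is voluntary, and strictly better than IWF for both users, if

$$\ln(1+\Lambda u_0)-u_0\ge\nu u_0^2,\tag{7}$$

$$\theta+\ln\Big(1-\frac\theta{1+t}\Big)\ge\nu\Big(\frac{\theta^2}2+t^2\Big).\tag{8}$$

*Proof.* Note that $\nu u_0\le ms<1/2$ and $\nu t\le c\theta s<1/2$.

By symmetry and concavity, the best fixed spectrum of user 1 is $\mathbf p_1^*$. By (4), its advantage divided by $fK_1$ is

$$g(u_0,1/\Lambda)+\nu^{-1}g(-\nu u_0,1+a\nu\theta)\ge\ln(1+\Lambda u_0)-u_0-\nu u_0^2\ge0.$$

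Similarly, the advantage of user 2 divided by $fK_1$ is

$$g(-\theta,1+t)+\nu^{-1}g(\nu\theta,1-\nu t)\ge g(-\theta,1+t)-\nu\theta^2/2\ge\nu t^2.$$

Now evaluate the mean of (2) when user 2 plays any fixed spectrum instead. An upper tone contributes $-\psi(v)\le0$. A lower tone contributes

$$f\big[g(v,1+t)+\nu^{-1}g(v,1-\nu t)\big].$$

By (3) and (4), the bracket is at most $\psi(-\nu t)/\nu\le\nu t^2$ when $v\ge0$. It is at most $|v|t-v^2/(2\nu)\le\nu t^2/2$ when $v<0$. No fixed spectrum therefore has mean advantage above $fK_1\nu t^2$, and the plan is voluntary. Claim II.2 gives the strict improvement. ∎

*Proof of Theorem IV.1(b).* Choose $u_0$ with $\tau/b<u_0<U$. The left side of (7) is positive because $0<u_0<U$. The left side of (8) increases with $t$ and vanishes at $t=\tau$, so it is positive too. Take $f=1/K_1$ with $K_1$ large. ∎

This construction needs $K_1>\phi(\theta)/(cs)$, where $cs=\gamma q_1/q_2$ is the crosstalk-to-signal ratio of the bully. The same ratio limits what the weak user can obtain. Let $\ell=\ln(1+\beta q_2/n_1)$.

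**Theorem V.1.** (a) If $\Lambda\ge10$, every voluntary plan satisfies

$$\frac{E\,C^1}{K_1}\le s+(1+2cs)\,\frac{cs}{\phi(\theta)}\,\ell.$$

(b) If $\Lambda\ge27$ and $c\ln(\Lambda/2)\ge1$, then for all sufficiently large $K_1$ there is a voluntary hopping DFDM plan with

$$\frac{E\,C^1}{K_1}\ge\frac{\Lambda-1}{\Lambda+14}\,\frac{cs}{\phi(\theta)}\,(\ell-\ln2).$$

The proof is in Appendix B.

The IWF rate of the weak user is $s(1-O(1/\Lambda))$ per lower tone, and $\ell\ge\ln\Lambda$. So as $c\ln\Lambda\to\infty$, with sufficiently many tones, the largest factor by which a voluntary plan can multiply this rate is

$$(1+o(1))\,c\,\ell/\phi(\theta),$$

and hopping DFDM attains it. The factor is unbounded, although the rate it multiplies is small.

## VI. Frequency selective channels

The preceding thresholds use flat bands. We now give a sufficient condition for any number of users and any channel with positive direct gains. For a Nash equilibrium $\mathbf p^*$, put $G_{ii}=0$ and

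$$G_{ij}=\max_k\frac{h_{ij}(k)\mu_j}{h_{ii}(k)\mu_i},\qquad r_i=\max\Big(1,\sum_jG_{ij}\Big),\qquad\Lambda_i=\max_k\frac{\mu_i}{p_i^*(k)+n_i(k)/h_{ii}(k)}\ge1.$$

Let $W$ be the diagonal matrix with entries $r_i(6+8\ln\Lambda_i)$.

**Theorem VI.1.** If the spectral radius of $WG$ is less than 1, then $\mathbf p^*$ is the only voluntary plan.

*Proof.* Let $d(x)=\psi(|x|)$. This function is convex and at most $\psi(x)$, and $d(x)/x^2$ decreases in $|x|$. Hence $d(rx)\le r^2d(x)$ for $r\ge1$, and $d(x)\ge x^2/4$ for $|x|\le1$.

Fix a user and a tone. Put $t=w_i-1$ if $p_i^*>0$. Otherwise put $t=\min(w_i-1,0)$, and note that $u_i\ge0$. In both cases

$$g(u_i,w_i)\le\psi(t)-\psi(u_i+t),\qquad1+t\ge1/\Lambda_i,\qquad|t|\le\sum_jG_{ij}|u_j|.$$

For $t<0$, comparing power series gives $\psi(t)\le t^2\big(\frac12-\ln(1+t)\big)$. Thus $\psi(t)\le(2+4\ln\Lambda_i)d(t)$ for either sign of $t$. Convexity and the scaling bound give

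$$d(u_i)\le2d(u_i+t)+2d(t),\qquad d(t)\le\sum_j\frac{G_{ij}}{r_i}d(r_iu_j)\le r_i\sum_jG_{ij}d(u_j).$$

Combining these,

$$2g(u_i,w_i)\le W_{ii}\sum_jG_{ij}d(u_j)-d(u_i).$$

In a voluntary plan, the nonnegative vector $D_i=E\sum_kd(u_i(k))$ therefore satisfies $D\le WGD$. Iterating gives $D=0$. ∎

In the near-far channel with $K_2=0$, $\theta\ge1/2$ and $\Lambda\ge10$, the squared spectral radius of $WG$ is of order $c\ln\Lambda$. By Theorem IV.1, the condition is tight there up to a constant factor. In particular the logarithm cannot be removed.

## VII. Numerical values

The first table evaluates Theorem III.2, rounded outwards.

| Users $N$ | Only IWF, if $h\le$ | Random FDM voluntary at high SNR, if $h>$ |
|---|---|---|
| 2 | 0.444 | 0.500 |
| 8 | 0.339 | 0.362 |
| 25 | 0.268 | 0.279 |
| 100 | 0.205 | 0.211 |

The second evaluates (6) in the limit $\theta\to1$.

| Dominance $\Lambda$ | 10 dB | 20 dB | 40 dB | 60 dB |
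|---|---|---|---|---|
| Threshold $c^*$ | 0.145 | 0.089 | 0.050 | 0.035 |

Both thresholds decay slowly. For example, with $h=0.1$ no symmetric flat binder of up to 100 lines has a voluntary alternative to IWF, although mandated FDM is better by an unbounded factor as the SNR grows.

## VIII. Conclusions

We have located the crosstalk levels at which the cooperation proposed in [1] becomes voluntary. The threshold is $h=1/2$ in the $2\times2$ game and about $h=1/\ln N$ for $N$ symmetric users at high SNR. In the near-far model, under the assumptions of Section IV, it is given by (6). Above these levels a lottery that clears tones improves on IWF for every user. Below them no lottery can move the users from IWF, so cooperation needs something further, such as regulation, payments or punishment. Exact thresholds for general frequency selective channels remain open.

## Appendix A: Proof of Claim IV.1

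Since $e^{3.6}<37\le1+3.6\Lambda$, we have $U>3.6$. Define

$$\kappa(r)=\frac{e^r-2+e^{-r}}r,\qquad\kappa=\kappa(\theta),\qquad\zeta=1-\frac1{U+1/\Lambda},\qquad\lambda=\frac{\kappa b}\zeta.$$

Then $1<\kappa/\theta<1.087$ and $0.72<\zeta<1$. Also put $\omega(z)=z^2(2+z)/3$.

**Case 1: a lower tone with $uv\ge0$.** By (4), $\lambda g_1+g_2\le-\lambda\psi(u)-\psi(v)<0$.

**Case 2: a lower tone with $u\ge0$ and $v=-\theta z$, where $0<z\le1$.** We show that

$$g_2\le\kappa\,[\,bzu-\tau\omega(z)\,],\tag{9}$$

$$g_1\le\zeta\,[\,U\omega(z)-zu\,].\tag{10}$$

Together these give $\lambda g_1+g_2\le\kappa\omega(z)(bU-\tau)<0$.

*Proof of (9).* For $0<r<1$, the function $t\mapsto g(-r,1+t)=r+\ln\big(1-\frac r{1+t}\big)$ is increasing and concave. It vanishes at $t=r\phi(r)$, where its slope is $\kappa(r)$. Its tangent there gives

$$g(-r,1+t)\le\kappa(r)t-\chi(r),\qquad\chi(r):=r\phi(r)\kappa(r)=e^r-1-\kappa(r).$$

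The series $\kappa(r)=\sum_{j\text{ odd}}2r^j/(j+1)!$ shows that $\kappa(\theta z)\le z\kappa$. It also shows that $\chi(r)=\sum_{j\ge2}\chi_jr^j$ with all $\chi_j\ge0$. Since $z^{j-2}\ge1-(j-2)(1-z)$,

$$\chi(\theta z)\ge z^2\Big[\chi(\theta)-(1-z)\sum_{j\ge2}(j-2)\chi_j\theta^j\Big].$$

The last sum is at most $\chi(\theta)/3$. Indeed, $\sum_{j\ge2}(j-\frac73)\chi_j\theta^{j-2}$ increases with $\theta$, and at $\theta=1$ it equals

$$\chi'(1)-\tfrac73\chi(1)=(e-2+2/e)-\tfrac73(1-1/e)<1.455-1.474<0.$$

Hence $\chi(\theta z)\ge\omega(z)\chi(\theta)=\kappa\tau\omega(z)$, which proves (9).

*Proof of (10).* Put $w=1-mz$ and $q=1-\zeta z$. The inequality $\ln(q(w+u))\le q(w+u)-1$ gives

$$g_1+\zeta zu\le\Psi(z):=qw-1-\ln(qw)=\frac{(\zeta+m)^2}2z^2+\sum_{j\ge3}\frac{\zeta^j+m^j}jz^j.$$

At $z=1$, $u=U$ equality holds and $g_1=0$. Thus $\Psi(1)=\zeta U$. The coefficient of $z^2$ is less than

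$$\tfrac\zeta2\big(\zeta+2+1/\zeta\big)<2.06\,\zeta<\tfrac23\zeta U.$$

All coefficients are nonnegative, so $\Psi(z)\le\zeta U\big(\frac23z^2+\frac13z^3\big)$. This proves (10).

**Case 3: a lower tone with $u=-x<0$ and $v>0$.** Here $x<1/10$ and $b<\tau/U<1$. Put $y=v/(1+v)$. Since $a\le1/\theta$, we have $av/(1+av)\le y/\theta$. Therefore

$$g_1=-\psi(-x)+\ln\Big(1+\frac x{1-x}\cdot\frac{av}{1+av}\Big)\le-\frac{x^2}2+\frac{10}{9\theta}xy,$$

$$g_2=-\psi(v)+\ln\Big(1+\frac{bx}{1-bx}\,y\Big)\le-\frac{y^2}2+\frac{10b}9xy.$$

The resulting quadratic bound on $\lambda g_1+g_2$ is negative definite if $\frac{100}{81}(\lambda/\theta+b)^2<\lambda$. With $R=\kappa/(\theta\zeta)\in(1,1.51)$, this condition reads

$$\frac{100}{81}\cdot\frac{(R+1)^2}R\cdot\frac b\theta<1.$$

It holds because $(R+1)^2/R<4.2$ and $b/\theta<\phi(\theta)/U<0.162$.

**Case 4: an upper tone.** By (3),

$$g_2\le\theta(1+cs)\,bu.\tag{11}$$

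Since $c<1/U$ and $s<1/9$, we have $cs<1-\zeta$, and so $1+cs<1/\zeta$. Hence $\theta(1+cs)b<\lambda$, and $\lambda g_1+g_2<0$ for $u>0$. For $u=0$ the sum is $-\psi(v)<0$. ∎

Inequalities (9) and (11) did not use the hypothesis $bU<\tau$.

## Appendix B: Bounds on the rate of the weak user

*Proof of Theorem V.1(a).* On a lower tone let $z=\max(0,-v/\theta)$. On every tone let $y=b\,p_1(k)/\mu_1$, so that $y\ge\max(0,bu)$. With $\xi=c\theta s<1/9$ we have $\sum_ky=K_1\xi$. We bound $g_2$ on each kind of tone.

- On a lower tone with $v<0$, inequality (9) and the monotonicity of $g_2$ in $u$ give $g_2\le\kappa(y-\tau\omega(z))$.
- On a lower tone with $v\ge0$, we have $g_2\le0$ if $u\ge0$, and $g_2\le\psi(bu)\le\xi^2$ if $u<0$.
- On an upper tone, (11) gives $g_2\le(\kappa+\xi)y$.

Summing, and using that the bully's mean advantage is nonnegative,

$$0\le K_1\xi(\kappa+2\xi)-\kappa\tau\,E\sum_{\text{lower}}\omega(z).$$

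As $\kappa\ge\theta$, it follows that

$$\frac1{K_1}E\sum_{\text{lower}}\omega(z)\le(1+2cs)\frac{cs}{\phi(\theta)}.\tag{12}$$

Since $\omega(1)=1$, this also bounds the mean fraction of the lower band that the bully vacates.

Put $M=n_1+\beta q_2$ and $\varrho=\beta q_2/M$, so that $\ell=-\ln(1-\varrho)$. The rate of user 1 on a lower tone is at most

$$\ln\frac{1-\varrho z+\alpha p_1/M}{1-\varrho z}\le\frac{\alpha p_1}M+\sum_{j\ge2}\frac{(\varrho z)^j}j\le\frac{\alpha p_1}M+\ell\,\omega(z).$$

The last step uses $z^2\le\frac32\omega(z)$, $z^j\le\omega(z)$ for $j\ge3$, and $\frac34\varrho^2\le\varrho+\varrho^2/2$. The terms $\alpha p_1/M$ sum to at most $K_1s$, and (12) completes the proof. ∎

*Proof of Theorem V.1(b).* For $\eta\in\big[\frac{12}{\Lambda-1},\frac{13}{\Lambda-1}\big]$, which implies $\eta\le1/2$, set

$$u_0=\frac{(1+\eta)m\phi(\theta)}c,\qquad\nu=\frac{ms}{u_0}=\frac{cs}{(1+\eta)\phi(\theta)}<\frac2{\Lambda-1}.$$

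The fraction $f=\nu/(1+\nu)$ is continuous and strictly monotone in $\eta$. For all large $K_1$ we can therefore choose $\eta$ so that $fK_1$ is an integer.

We have $m/2\le u_0\le0.873/c$ and $\nu u_0<1/27$. Hence

$$\ln(1+\Lambda u_0)\ge\ln(\Lambda/2)\ge1/c>u_0(1+\nu u_0),$$

which is (7).

Next, $t=(1+\eta)\tau<\theta$. The left side of (8) vanishes at $\tau$ and has slope at least $\theta/2$ on $[\tau,\theta]$. It is therefore at least

$$\frac{\eta\tau\theta}2\ge\frac{\eta\theta^2}4\ge\frac32\nu\theta^2\ge\nu\Big(\frac{\theta^2}2+t^2\Big).$$

By Claim V.1 the plan is voluntary.

On each selected tone user 1 has no crosstalk and receives power at least $\alpha\mu_1m/2=\beta q_2/2$. Its rate there is at least $\ell-\ln2$. Finally,

$$f=\frac{cs/\phi(\theta)}{1+\eta+cs/\phi(\theta)}\ge\frac{\Lambda-1}{\Lambda+14}\cdot\frac{cs}{\phi(\theta)}.\qquad∎$$
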